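# Minimax Rates for Wavelet Density and Regression Estimation from Continuous Time Functional Processes under Maximal Correlation Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Didi and Bouzebda stated that wavelet thresholding estimates the density of a stationary ergodic functional process, observed on $[0,T]$, with mean integrated squared error $O((\ln T/T)^\theta)$ on the intersection of a Besov space and a weak Besov space. We show that no estimator achieves this under their hypotheses. We then study the minimax risk on this class, for bounded densities, when the maximal correlation at lag $t$ is at most a given nonincreasing function $r(t)$. Our upper bounds hold for every orthonormal basis and need no conditional densities. Our lower bounds are for the Haar basis. For that basis, the rate $(\ln T/T)^\theta$ is attainable if and only if $r$ decays at least polynomially, with any positive exponent. If $r\to0$ and $D(T)=\ln T/\ln(1/r(T))$ eventually increases to infinity, the minimax risk is $(\ln T/T)^\theta\,2^{(\theta^2+o(1))D(T)}$. If also $D(T)/\ln\ln T\to\infty$, adaptation to $\theta\in(0,1)$ changes the constant $\theta^2$ to exactly $\theta$. Analogous results hold for regression with a known design density bounded below and bounded conditional second moments.

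**Keywords:** density estimation; regression estimation; stationarity; ergodicity; maximal correlation; wavelet-based estimators; minimax rates; adaptation; continuous time series

**MSC:** 62G07; 62G08; 62G20; 62C20; 60G10

## 1. Introduction and Motivations

A random curve takes its values in a space without Lebesgue measure. Its density with respect to a reference measure can nevertheless be expanded in an orthonormal basis, such as the wavelet bases of [1], and the empirical coefficients can be thresholded as in [2]. For independent functional data, Chesneau, Kachour and Maillot [3] obtained in this way the rate $(\ln n/n)^\theta$ on $\mathcal B^{\theta/2}_\infty\cap\mathcal W^{2(1-\theta)}$, the space singled out by the maxiset theory of [4].

Didi and Bouzebda [5, Theorem 1] state the same rate for stationary ergodic processes in continuous time; see [6] for discrete time. Their conditions (C.0) and (C.1) ask that conditional densities given the past exist and that their time averages converge. These conditions give no speed of convergence. In Equations (46)–(48) of [5], the corresponding error is shown to be $o(1)$ and is then left out of the bound. Proposition 1 below shows that no change of estimator repairs this, in line with the known negative results for ergodic data [7,8]. The question is therefore how much dependence the rate tolerates, and what replaces it beyond that limit.

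Adaptive density estimators have been studied under $\beta$-mixing in [9], under $\alpha$- and $\beta$-mixing in discrete and continuous time in [10], and under covariance bounds of order $\exp(-at^b)$ in [11]. Lerasle and Oliveira [12] applied the median of means, which goes back to [13], to density estimation with unbounded dictionaries. They treat $\beta$- and $\phi$-mixing data by coupling. Lovas and Tukora [14] give deviation bounds for the median of means under $\alpha$-mixing, with a failure probability that contains a multiple of a mixing coefficient.

We measure dependence by the maximal correlation $\rho(t)$ between past and future [15]. This suits functional data, because $\rho(t)$ can be small even when conditional laws are singular with respect to the marginal law (Remark 1). The classical hypothesis on this scale is Ibragimov's condition $\int^\infty\rho(t)\,dt/t<\infty$, under which time averages have variance $O(1/T)$ [16]; see [17] for higher moments. It turns out to be insufficient for the rate of [5].

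Suppose that $\rho\le r$ with $r$ nonincreasing, that the density is bounded, and put $D(T)=\ln T/\ln(1/r(T))$. We prove the following, with upper bounds for all bases and lower bounds for the Haar basis.

1. The rate $(\ln T/T)^\theta$ is attainable if and only if $r(t)=O(t^{-a})$ for some $a>0$. One estimator, tuned with $r$, then attains it for all $\theta$. Conditions (C.0), (C.1), (E.1) and (E.2) of [5] are not needed.
2. If $r\to0$ and $D$ is eventually nondecreasing, then for each $\eta>0$ the minimax risk lies between constant multiples of $(\ln T/T)^\theta2^{(\theta^2-\eta)D(T)}$ and $(\ln T/T)^\theta2^{(\theta^2+\eta)D(T)}$.
3. If moreover $D(T)/\ln\ln T\to\infty$, an estimator that has the right power of $T$ for every $\theta\in(0,1)$ must pay the constant $\theta$ in place of $\theta^2$, and this is attained.

To our knowledge these results are new. The upper bounds come from an estimator whose probability of retaining a null coefficient is an arbitrarily high power of the maximal correlation.

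Section 2 fixes the bases and function classes. Sections 3 and 4 treat density and regression estimation. Section 5 gives two applications and Section 6 lists open points. The proofs are in Section 7.

## 2. Multiresolution Analysis

Let $S$ be a complete separable metric space with a $\sigma$-finite Borel measure $\nu$. Let $H=L^2(S,\nu)$ be the real Hilbert space with norm $\|\cdot\|$. Fix an orthonormal basis $(\psi_j)_{j\ge1}$ and write $\beta_j=\langle g,\psi_j\rangle$ for the coefficients of a function $g$. The bases of [1,3,5] are included by listing their elements level by level.

For lower bounds we use the *Haar basis* of $L^2[0,1]$. Here $\psi_1=1$. If $N$ is a power of two and $1\le i\le N$, then $\psi_{N+i}$ equals $\sqrt N$ on the left half of the bin $[(i-1)/N,i/N)$, equals $-\sqrt N$ on its right half, and vanishes elsewhere. This basis arises from the construction in [5] by taking the Haar functions as $(e_j)$ and one node in the left half of each bin. It satisfies (E.1) and (E.2) with constants $1$.

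Every nonatomic Borel probability on $S$ is isomorphic, modulo null sets, to Lebesgue measure on $[0,1]$. The Haar basis and the lower bounds therefore transfer to any such $(S,\nu)$, for instance to Wiener space.

### Besov Space

**Definition 1.** Let $\theta\in(0,1)$, $\kappa\ge1$ and $R>0$. The class $\mathcal C_{\theta,\kappa}$ consists of the $g\in H$ such that
$$
\sum_{j>N}\beta_j^2\le RN^{-\theta/\kappa}\quad(N\ge1),\qquad \#\{j:|\beta_j|>\lambda\}\le R\lambda^{-2(1-\theta)}\quad(\lambda>0). \tag{1}
$$
We write $\mathcal C_\theta=\mathcal C_{\theta,1}$.

When the levels have geometrically growing sizes, the classes $\mathcal C_\theta$ are the balls of the space $\mathcal B_\infty^{\theta/2}(H)\cap\mathcal W^{2(1-\theta)}(H)$ of [5], up to a change of radius. A larger $\kappa$ gives a larger class.

## 3. The Density Estimation

We observe on $[0,T]$ a jointly measurable, strictly stationary process $(X_t)$ with values in $S$. The variable $X_0$ has density $f$ with respect to $\nu$. For two $\sigma$-fields, $\rho(\mathcal A,\mathcal A')$ is the supremum of the correlations between square integrable variables measurable with respect to $\mathcal A$ and $\mathcal A'$. Put
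$$
\rho(t)=\sup_s\rho\big(\sigma(X_v:v\le s),\ \sigma(X_v:v\ge s+t)\big).
$$
A *profile* is a nonincreasing function $r:[1,\infty)\to[0,1]$, and $r_\infty$ denotes its limit. We use two assumptions.

**(F)** $f\le C_f$ for a known constant $C_f$.

**(R)** $\rho(t)\le r(t)$ for all $t\ge1$.

Define
$$
D(t)=\frac{\ln t}{\ln(1/r(t))},\qquad D^*(T)=\sup\{D(t):t\le T,\ r(t)\le\tfrac12\},\qquad \Gamma(T)=600\exp\Big(5\int_1^Tr(t)\frac{dt}t\Big),
$$
with $D(t)=0$ if $r(t)=0$. If $r(t)=O(t^{-a})$ for some $a>0$, then $D^*$ is bounded. If $r_\infty=0$, then $D^*(T)=o(\ln T)$. If $r_\infty<1/2$ and $D$ is eventually nondecreasing, then $D^*=D+O(1)$.

**Comments on hypotheses.** Condition (F) is also assumed in [5]. Condition (R) is not, and the next result shows that some such addition is unavoidable.

**Proposition 1.** *For the Haar basis, there are two stationary ergodic processes that satisfy all the hypotheses of [5, Theorem 1], for every $\theta\in(0,1)$, and have the following property. For some $c>0$ and all large $T$, every estimator has $\mathbb E\|\widetilde f_T-f\|^2\ge c/\ln T$ under one of them.*

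**Remark 1.** Condition (R) covers processes that (C.0) excludes. Let $X_t=\sum_i\sqrt{\lambda_i}\,\xi^i_te_i$ in a Hilbert space, where $\lambda_i>0$, $\sum\lambda_i<\infty$, and the $\xi^i$ are independent stationary Ornstein–Uhlenbeck processes with covariance $e^{-|t|}$. Then $\rho(t)=e^{-t}$ by Lemma 1 below. The averages $n^{-1}\sum_{i\le n}(\xi_t^i-e^{-t}\xi_0^i)^2$ tend to $1-e^{-2t}$. For an independent copy of $X_t$ they would tend to $1+e^{-2t}$. Hence the conditional law of $X_t$ given the past is singular with respect to the marginal law.

### Density Function Estimator

The tuning parameters are integers $u,J,N\ge1$ and numbers $\varepsilon\in(0,1)$ and $\sigma>0$. Let $Q=2^u+1$, let $k$ be the least odd integer with $k\ge\log_2(1/\varepsilon)$, and put $L=T/(2kQ^J)$. For each $j\le N$ we proceed in three steps.

1. Compute the block means $L^{-1}\int_{2iL}^{(2i+1)L}\psi_j(X_t)\,dt$ for $0\le i<kQ^J$. Split them into $Q^J$ groups of $k$ consecutive means and take the median of each group.
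2. Place the medians, in time order, at the leaves of a $Q$-ary tree of height $J$. Each node receives a lower value and an upper value. At a leaf both equal the median. At any other node, the lower value is the second smallest of the lower values of its children, and the upper value is the second largest of their upper values.
3. Let $\underline\beta_j$ and $\overline\beta_j$ be the values at the root. Since $Q\ge3$, induction gives $\underline\beta_j\le\overline\beta_j$. Let $\widehat\beta_j$ be the point of $[\underline\beta_j-6\sigma,\overline\beta_j+6\sigma]$ closest to $0$.

The estimator is
$$
\widehat f_T=\sum_{j\le N}\widehat\beta_j\psi_j. \tag{2}
$$

### Comments on the Method of Estimation

Step 1 is the median of means [12,13]. For $Q=3$, Step 2 is the remedian of [18] and Step 3 is soft thresholding. For large $Q$, a coefficient is retained only if all children but one support it, recursively down the tree. This near unanimity is what produces the optimal constant in the exponent.

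**Proposition 2.** *Assume (F) and (R). Suppose that $L\ge1$, $r(L)\le\varepsilon\le Q^{-2}$ and $\sigma^2\ge C_f\Gamma(T)/L$. Then, for any orthonormal basis,*
$$
\mathbb E\|\widehat f_T-f\|^2\le180\sum_{j\le N}\min(\beta_j^2,\sigma^2)+4N\sigma^2(6\varepsilon)^{uJ}+\sum_{j>N}\beta_j^2. \tag{3}
$$

**Theorem 1.** *Let $A,\eta>0$ and $\kappa\ge1$. There is $r_0=r_0(A,\eta)\in(0,1/2)$ with the following property. For every profile with $r_\infty<r_0$, the estimator (2) can be tuned from $T,A,\eta,\kappa,r,C_f$ so that, under (F) and (R), for any orthonormal basis, every $\theta\in(0,1)$ with $\theta+\kappa-1\le A$, every $f\in\mathcal C_{\theta,\kappa}$ and all $T\ge T_0$,*
$$
\mathbb E\|\widehat f_T-f\|^2\le C\Big(2^{(A+\eta)D^*(T)}\,\frac{\ln T}T\Big)^\theta. \tag{4}
$$
*The constants $C$ and $T_0$ depend only on $\theta,R,A,\eta,\kappa,r,C_f$.*

In particular, let $r(t)=O(t^{-a})$ for some $a>0$ and take $A=\kappa$. A single estimator then has risk $O((\ln T/T)^\theta)$ on $\mathcal C_{\theta,\kappa}$ for all $\theta\in(0,1)$.

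We now take the Haar basis and $R,C_f\ge2$. Let $\mathcal R_T(\widetilde f;\theta,r)$ be the supremum of $\mathbb E\|\widetilde f-f\|^2$ over the stationary ergodic processes that satisfy (F) and (R) with $f\in\mathcal C_\theta$. Let $\mathcal R_T^*(\theta,r)$ be its infimum over all estimators, randomized or not.

**Theorem 2.** *Take the Haar basis, $R,C_f\ge2$ and $\theta\in(0,1)$. For every profile, $\mathcal R^*_T(\theta,r)\ge c(\ln T/T)^\theta$ for some $c>0$ and all large $T$. Moreover, for each $\eta\in(0,\theta)$ there are $r_0,c>0$ such that, whenever $r_\infty<r_0$ and $T$ is large,*
$$
\mathcal R_T^*(\theta,r)\ge c\Big(2^{(\theta-\eta)D(4T)}\,\frac{\ln T}T\Big)^\theta. \tag{5}
$$

**Corollary 1.** *In the setting of Theorem 2, the following hold for every profile $r$.*

*(i) $\mathcal R_T^*(\theta,r)=O((\ln T/T)^\theta)$ if and only if $r(t)=O(t^{-a})$ for some $a>0$.*

*(ii) $\mathcal R_T^*(\theta,r)=T^{-\theta+o(1)}$ if and only if $r_\infty=0$.*

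*(iii) If $r_\infty=0$ and $D$ is eventually nondecreasing and tends to infinity, then*
$$
\mathcal R_T^*(\theta,r)=\Big(\frac{\ln T}T\Big)^\theta\,2^{(\theta^2+o(1))D(T)}. \tag{6}
$$

For example, if $r(t)=(\ln t)^{-a}$ for large $t$, then
$$
\mathcal R^*_T(\theta,r)=T^{-\theta}\exp\Big\{\Big(\frac{\theta^2\ln2}a+o(1)\Big)\frac{\ln T}{\ln\ln T}\Big\}.
$$
When $a>1$, every empirical coefficient has variance $O(1/T)$, and yet the loss exceeds every power of $\ln T$.

Theorems 1 and 2 do not require $r\to0$. For a small constant profile $r\equiv\varepsilon$, the upper and lower exponents of $1/T$ are both $\theta-(\theta^2+o(1))/\log_2(1/\varepsilon)$ as $\varepsilon\to0$.

The rate (6) is reached with $A=\theta$, which requires $\theta$ to be known. The choice $A=1$ works for all $\theta$ but replaces $\theta^2$ by $\theta$. The next theorem shows that this price is necessary.

**Theorem 3.** *Take the Haar basis, $R,C_f\ge2$, $0<\theta<A\le1$ and $\eta>0$. There are $r_0,c>0$ with the following property. Suppose that $r_\infty<r_0$, that $D$ is eventually nondecreasing, and that $D(T)/\ln\ln T\to\infty$. Let $(\widetilde f_T)$ have risk at most $T^{-A+o(1)}$, uniformly over the stationary ergodic processes that satisfy (R) and have density $f=1$. Then, for all large $T$,*
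$$
\mathcal R_T(\widetilde f_T;\theta,r)\ge c\Big(2^{(A-\eta)D(T)}\,\frac{\ln T}T\Big)^\theta. \tag{7}
$$

The density $1$ belongs to every $\mathcal C_{\theta'}$. An estimator with $\mathcal R_T(\widetilde f_T;\theta',r)\le T^{-\theta'+o(1)}$ for all $\theta'<A$ therefore satisfies the hypothesis. For $r_\infty=0$, and profiles as in Theorem 3, the bounds (4) and (7) identify the optimal adaptive rate over $\theta\in(0,A)$ as
$$
\Big(\frac{\ln T}T\Big)^\theta\,2^{(A\theta+o(1))D(T)}.
$$

**Remark 2.** For polynomial profiles, knowledge of $r$ and $C_f$ can be traded for an arbitrarily slowly growing factor. Let $w=w_T\to\infty$ with $w\le\ln\ln T$. Take $u=1$, $\varepsilon=T^{-1/w}$, $J=\lceil2w\rceil$, $\sigma^2=w/L$ and $N=\lceil\sigma^{-2}\rceil$. If $r(t)=O(t^{-a})$ for some $a>0$, then for large $T$ Proposition 2 applies and $(6\varepsilon)^J\le1/T$. The risk on $\mathcal C_\theta$ is therefore $O((9^w\ln T/T)^\theta)$ for every $\theta$.

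## 4. The Regression Estimation

Let $(X_t,Y_t)$ be jointly measurable and strictly stationary, with $Y_t$ real. The target is $m(x)=\mathbb E[Y_0\mid X_0=x]$, which we assume to lie in $H$. Condition (R) now refers to the pair. We replace (F) by the following.

**(M)** The design density $f$ is known and $f\ge c_f>0$. Also $\mathbb E[Y_0^2\mid X_0]\le C_Y$ for a known constant $C_Y$.

This includes the model of [5], which has a bounded regression function and Gaussian errors. It also allows heteroscedastic errors with only two moments.

### Regression Function Estimator

Define $\widehat m_T$ as in (2), with $Y_t\psi_j(X_t)/f(X_t)$ in place of $\psi_j(X_t)$ in Step 1.

**Theorem 4.** *Under (M) and (R), Proposition 2 and Theorem 1 hold for $\mathbb E\|\widehat m_T-m\|^2$, with the coefficients of $m$ in place of those of $f$ and with $C_Y/c_f$ in place of $C_f$. For the Haar basis, the uniform design, $R\ge2$ and $C_Y\ge1$, Theorems 2 and 3 and Corollary 1 hold for the estimation of $m\in\mathcal C_\theta$ in model (M), with $m=0$ in place of $f=1$. The lower bounds already hold for responses in $\{-1,1\}$.*

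## 5. Applications

In this section we assume that $f$ is known, that $f\ge c_f$, and that the observed process satisfies (R) with $r(t)=O(t^{-a})$ for some $a>0$.

### 5.1. The Conditional Distribution

For fixed $y$, the function $F(y\mid\cdot)=\mathbb P(Y_0\le y\mid X_0=\cdot)$ is the regression function of $\mathbf 1\{Y_0\le y\}$, and (M) holds with $C_Y=1$. If this function belongs to $\mathcal C_\theta$, Theorem 4 gives
$$
\mathbb E\|\widehat F_T(y\mid\cdot)-F(y\mid\cdot)\|^2=O\big((\ln T/T)^\theta\big).
$$

### 5.2. The Curve Discrimination

Suppose that each curve $X_t$ carries a label from a finite set, and that the posterior probabilities $p_\iota(x)$ of the labels belong to $\mathcal C_\theta$. Theorem 4 estimates each $p_\iota$ with risk $O((\ln T/T)^\theta)$. The rule that selects the largest $\widehat p_\iota(x)$ exceeds the Bayes error by at most $\sum_\iota\int|\widehat p_\iota-p_\iota|f\,d\nu$. Under (F), its expected excess error is thus $O((\ln T/T)^{\theta/2})$.

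## 6. Concluding Remarks

Ergodicity does not give the thresholding rate. On the scale of maximal correlation, polynomial decay gives it for every basis and is necessary for the Haar basis. For slower regular decay, the loss is described by $D(T)$, with exact constants under the conditions of Corollary 1 and Theorem 3.

We have not determined the exact exponent for a fixed limit $r_\infty\in(0,1)$, nor the price of adaptation when $D(T)\to\infty$ no faster than $\ln\ln T$. Lower bounds for other bases, and for the regression submodel with Gaussian errors, are also not treated here.

## 7. Proofs

The constants $c$ and $C$ may change from line to line. We use two known results.

**Lemma 1** (Csáki and Fischer [19]; see [15, Section 5]). *If the $\sigma$-fields $\mathcal A_i\vee\mathcal A_i'$, $i\ge1$, are independent, then $\rho(\bigvee_i\mathcal A_i,\bigvee_i\mathcal A_i')=\sup_i\rho(\mathcal A_i,\mathcal A'_i)$.*

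**Lemma 2** (Fock space representation [20, Chapter 18]). *Let $\omega$ be a Poisson process with $\sigma$-finite intensity $\mu$. For a square integrable functional $F$, put $\nabla_xF(\omega)=F(\omega+\delta_x)-F(\omega)$ and $T_nF(x_1,\dots,x_n)=\mathbb E\nabla_{x_1}\cdots\nabla_{x_n}F(\omega)$. Then*
$$
\operatorname{Cov}(F,F')=\sum_{n\ge1}\frac1{n!}\langle T_nF,T_nF'\rangle_{L^2(\mu^n)}.
$$

### 7.1. Upper Bounds

In the next two lemmas, (R) holds and $g_t$ is a fixed real function of the observation at time $t$, with mean $\beta$ and variance at most $B$.

**Lemma 3.** *For $1\le L\le T$ we have $\operatorname{Var}\big(L^{-1}\int_0^Lg_t\,dt\big)\le B\Gamma(T)/L$.*

**Lemma 4.** *Suppose that $L\ge1$, $r(L)\le\varepsilon\le Q^{-2}$ and $\sigma^2\ge B\Gamma(T)/L$. The value $\widehat\beta$ obtained by applying Steps 1–3 to $g_t$ satisfies*
$$
\mathbb E(\widehat\beta-\beta)^2\le180\min(\beta^2,\sigma^2)+4\sigma^2(6\varepsilon)^{uJ}.
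$$

**Proof of Proposition 2.** We have $\mathbb E\psi_j(X_0)=\beta_j$ and $\mathbb E\psi_j(X_0)^2\le C_f$. Apply Lemma 4 to each $j\le N$ and use Parseval's identity. $\square$

**Proof of Theorem 1.** Choose $\zeta\in(0,1/2)$ such that $A(1+\zeta)(1-\zeta)^{-2}+\zeta\le A+\eta$. Choose $u$ such that $\log_2Q\le(1+\zeta)u$. Take $r_0\le Q^{-2}$ so small that $\ln(1/(6\varepsilon))\ge(1-\zeta)\ln(1/\varepsilon)$ for $\varepsilon\le r_0$. We shall decrease $r_0$ further, depending only on $A$ and $\eta$. Fix $t_0>1$ with $r(t_0)\le r_0$.

For large $T$, set
$$
\varepsilon=\max\{r(T^{1-\zeta}),T^{-1}\}\le r_0,\quad J=\Big\lceil\frac{A\ln T}{u\ln(1/(6\varepsilon))}\Big\rceil,\quad\sigma^2=\frac{C_f\Gamma(T)}L,\quad N=\lceil\sigma^{-2\kappa}\rceil.
$$
Then $(6\varepsilon)^{uJ}\le T^{-A}$ and $k\le\log_2T+2$. Moreover,
$$
\log_2Q^J\le\log_2Q+\frac{A(1+\zeta)}{1-\zeta}\,\frac{\ln T}{\ln(1/\varepsilon)}\le C+\frac{A(1+\zeta)}{(1-\zeta)^2}D^*(T). \tag{8}
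$$
If $r_0$ is small enough, the first inequality in (8) gives $2kQ^J\le T^\zeta$ for large $T$. Hence $L\ge T^{1-\zeta}$ and $r(L)\le\varepsilon$, so Proposition 2 applies.

For $t_0\le t\le T$ we have both $r(t)\le r_0$ and $r(t)\le t^{-1/D^*(T)}$. Taking the geometric mean and integrating gives
$$
\int_1^Tr(t)\frac{dt}t\le\ln t_0+2\sqrt{r_0}\,D^*(T).
$$
Thus $\Gamma(T)\le C2^{\zeta D^*(T)}$ when $r_0$ is small. Together with (8), this yields
$$
\frac cT\le\sigma^2\le C\,2^{(A+\eta)D^*(T)}\frac{\ln T}T. \tag{9}
$$
Since $D^*(T)\le C+\ln T/\ln(1/r_0)$, we may also assume that $\sigma\le1$.

It remains to bound the three terms of (3) by $C\sigma^{2\theta}$. By (1),
$$
\sum_j\min(\beta_j^2,\sigma^2)=\int_0^\sigma2\lambda\,\#\{j:|\beta_j|>\lambda\}\,d\lambda\le\frac R\theta\sigma^{2\theta},\qquad\sum_{j>N}\beta_j^2\le R\sigma^{2\theta}.
$$
By the left side of (9), the middle term is at most $8\sigma^{2-2\kappa}T^{-A}\le C\sigma^{2(1-\kappa+A)}\le C\sigma^{2\theta}$. The right side of (9) now gives (4). $\square$

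**Proof of Lemma 3.** We use the doubling argument of [16]. Let $s(L)$ be the standard deviation of $B^{-1/2}\int_0^Lg_t\,dt$, so that $s(L)\le L$. For $L\ge1$ and $d=L^{1/3}$, write
$$
\int_0^{2L}=\int_0^L+\int_{L+d}^{2L+d}+\int_L^{L+d}-\int_{2L}^{2L+d}.
$$
This gives $s(2L)\le\sqrt{2(1+r(d))}\,s(L)+2d$. Hence $v(L)=s(L)/\sqrt L$ satisfies
$$
v(2L)\le e^{r(L^{1/3})/2}v(L)+\sqrt2L^{-1/6}.
$$
Write $L=2^nL_0$ with $L_0\in[1,2)$ and iterate from $v(L_0)\le\sqrt2$. We obtain
$$
v(L)^2\le2\Big(1+\frac1{1-2^{-1/6}}\Big)^2\exp\Big(\sum_{i=0}^{n-1}r(2^{i/3})\Big)\le207\exp\Big(1+\frac3{\ln2}\int_1^Tr(t)\frac{dt}t\Big)\le\Gamma(T).\qquad\square
$$

**Proof of Lemma 4.** Consecutive blocks are separated by gaps of length $L$. If $E$ depends only on blocks that precede all those on which $E'$ depends, then
$$
\mathbb P(E\cap E')\le\mathbb P(E)\mathbb P(E')+\varepsilon\sqrt{\mathbb P(E)\mathbb P(E')}. \tag{10}
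$$

*The leaves.* Let $M$ be one of the medians. At least half of its $k$ block means have an absolute error of at least $|M-\beta|$. Lemma 3 therefore gives
$$
\mathbb E(M-\beta)^2\le2\sigma^2. \tag{11}
$$
Call a block bad if its mean differs from $\beta$ by more than $6\sigma$. This has probability at most $1/36$. Let $q_i$ be the largest probability that $i$ specified blocks are all bad, with $q_0=1$. By (10),
$$
q_{i+1}\le\frac{q_i}{36}+\varepsilon\sqrt{\frac{q_i}{36}}\le\frac{q_i}{18}+\frac{\varepsilon^2}4,
$$
so $q_i\le16^{-i}+\varepsilon^2/3$. Since $1/\varepsilon\le2^k\le4/\varepsilon$, a union bound over sets of $(k+1)/2$ blocks gives
$$
\mathbb P(|M-\beta|>6\sigma)\le2^{k-1}\big(4^{-k-1}+\varepsilon^2/3\big)\le\varepsilon. \tag{12}
$$

*The tree.* Consider $2^i$ events that depend on distinct nodes of the same height, each with probability at most $p\le\varepsilon$. Split them into an earlier half and a later half. Then (10) and induction on $i$ bound the probability of their intersection by $(2\varepsilon)^ip$.

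Fix $x\ge6\sigma$. Let $F_h^+$ and $F_h^-$ be the probabilities that the lower value of a node of height $h$ is above $\beta+x$ and below $\beta-x$, respectively. By stationarity they do not depend on the node. The first event requires the same event for $Q-1=2^u$ children. The second requires it for two children. As long as $F_h^\pm\le\varepsilon$, we thus have
$$
F^+_{h+1}\le Q(2\varepsilon)^uF_h^+\le(6\varepsilon)^uF_h^+,\qquad F_{h+1}^-\le\binom Q2\,2\varepsilon F_h^-\le F_h^-. \tag{13}
$$
By (12) and $6\varepsilon<1$, the condition $F^\pm_h\le\varepsilon$ holds at every height. The symmetric bounds hold for the upper values.

*The root.* Put
$$
U=\max\{0,\ \underline\beta-\beta-6\sigma,\ \beta-\overline\beta-6\sigma\},\qquad V=\max\{0,\ \beta-\underline\beta-6\sigma,\ \overline\beta-\beta-6\sigma\}.
$$
For $y>0$, (13) gives
$$
\mathbb P(U>y)\le(6\varepsilon)^{uJ}\,\mathbb P(|M-\beta|>y),\qquad\mathbb P(V>y)\le\mathbb P(|M-\beta|>y).
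$$
By (11), $\mathbb EU^2\le2\sigma^2(6\varepsilon)^{uJ}$ and $\mathbb EV^2\le2\sigma^2$.

Every point of the interval in Step 3 is within $12\sigma+V$ of $\beta$. Hence $\mathbb E(\widehat\beta-\beta)^2\le(12+\sqrt2)^2\sigma^2\le180\sigma^2$.

On the other hand, $U$ is the distance from $\beta$ to this interval, and projection onto an interval is $1$-Lipschitz. Hence $|\widehat\beta-\beta|\le|\beta|+U$, and $\mathbb E(\widehat\beta-\beta)^2\le2\beta^2+4\sigma^2(6\varepsilon)^{uJ}$. The two bounds together prove the lemma. $\square$

### 7.2. Lower Bounds

All our examples come from one construction. Let $N$ be a power of two. Let $Z_t=(Z_t^1,\dots,Z_t^N)$, $t\in\mathbb R$, be a stationary hidden process with values in $\{-1,0,1\}^N$. We call $Z^i$ the state of bin $i$.

Attach to the bins independent Poisson processes on $\mathbb R$ of rate $1/N$, independent of $Z$. Given $Z$, a point of bin $i$ at time $t$ independently receives the sign $e=\pm1$ with probability
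$$
\tfrac12\big(1+\tfrac12eZ^i_t\big). \tag{14}
$$
Let $\Xi$ be the resulting family of signed point processes. Let $\rho_\Xi(t)$ be the maximal correlation between its restrictions to $(-\infty,0]$ and $(t,\infty)$.

Give each point a location, uniform on the half of its bin where $\psi_{N+i}$ has sign $e$. Let $X_t$ be the location of the last point in $(t-1,t]$. If there is none, put $X_t=\Phi(W_t-W_{t-1})$, where $W$ is an independent Brownian motion and $\Phi$ is the standard normal distribution function.

The process $X$ is stationary. Given $Z$ and $(X_s)_{s\le t-1}$, the variable $X_t$ has density
$$
1+\frac1{2\sqrt N}\sum_{i=1}^N\psi_{N+i}\int_0^1e^{-v}Z^i_{t-v}\,dv. \tag{15}
$$
Consequently, and by Lemma 1,
$$
f=1+b\sum_{i=1}^N\mathbb E[Z_0^i]\,\psi_{N+i},\qquad b=\frac{1-e^{-1}}{2\sqrt N},\qquad\rho(t)\le\rho_\Xi(t-1)\quad(t\ge1). \tag{16}
$$
Any estimator based on $(X_t)_{0\le t\le T}$ is a randomized function of the restriction of $\Xi$ to the *window* $(-1,T]$.

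**Proof of Proposition 1.** Take $N=1$. For the first process let $Z\equiv1$, so that $f=1+b\psi_2$. For the second, take a stationary renewal process whose spacings have density proportional to $x^{-2}(\ln x)^{-2}$ on $[2,\infty)$. This density has a finite mean. Let $Z$ equal an independent fair sign on each renewal interval, so that $f=1$.

Both hidden processes are ergodic. The independent noise used to build $X$ is mixing, so $X$ is ergodic. Both densities are bounded and have finite Haar expansions.

By (15), condition (C.0) of [5] holds with lag $\delta=1$. Any other prescribed lag is obtained by rescaling time. The conditional density given the past $\mathcal F_{t-1}$ is $1+\mathbb E[\psi_2(X_t)\mid\mathcal F_{t-1}]\psi_2$. The differences $\psi_2(X_t)-\mathbb E[\psi_2(X_t)\mid\mathcal F_{t-1}]$ are bounded, centered, and uncorrelated at lags greater than $1$. Their time averages therefore tend to zero almost surely and in $L^2$. The ergodic theorem now gives (C.1).

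For the second process, the probability that $Z\equiv1$ on the window is
$$
c\int_{T+1}^\infty\frac{x-T-1}{x^2(\ln x)^2}\,dx\ge\frac{c'}{\ln T}.
$$
On the window, its law thus dominates $c'/\ln T$ times the law of the first. Since $\|\widetilde f-1\|^2+\|\widetilde f-1-b\psi_2\|^2\ge b^2/2$, the two risks add up to at least $c'b^2/(2\ln T)$ for large $T$. $\square$

The next lemma produces long runs of a hidden state while keeping the maximal correlation of the observations small. Short runs cannot be detected, and long runs have a power law that makes their continuation unlikely.

**Lemma 5.** *Let $\alpha\ge2$, $K\ge1$, $h>0$ and $0<p\le1/(2K)$. Put $\gamma=11\alpha2^{-\alpha}$ and $p'=\frac p6(3K)^{-\alpha-1}$.*

*(a) There is a stationary, $3Kh$-dependent process $Z$ with values in $\{-1,0,1\}$ such that $-Z$ has the law of $Z$ and $\mathbb P(Z\equiv1\text{ on }[0,Kh])\ge p'$. If an independent Poisson process of rate $\lambda$ is signed by rule (14), the maximal correlation between its restrictions to $(-\infty,0]$ and $(0,\infty)$ is at most $\gamma+3\sqrt p\,e^{\lambda h}$.*

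*(b) There is a stationary, finitely dependent sequence $(G_j)_{j\in\mathbb Z}$ in $\{0,1\}$ such that $\mathbb P(G_0=1)\le p$ and $\mathbb P(G_1=\dots=G_{\lfloor K\rfloor}=1)\ge p'$. The maximal correlation between $(G_j)_{j\le0}$ and $(G_j)_{j\ge1}$ is at most $\gamma$.*

**Lemma 6.** *Let $\Xi$ be a stationary marked point process. Cut $\mathbb R$ at the points of an independent Poisson process of rate $1/\tau$, and use an independent copy of $\Xi$ on each piece. The resulting restarted process $\Xi'$ is stationary and satisfies $\rho_{\Xi'}(t)\le e^{-t/\tau}\rho_\Xi(0)$ for $t\ge0$.*

**Choice of parameters.** The following choices serve for both Theorems 2 and 3. Fix $\zeta\in(0,\theta/10)$ with $18\zeta\le\eta$. Given $h\ge T^{1-\zeta}$, let $N$ be the power of two such that
$$
\frac h{\zeta\ln T}\le N<\frac{2h}{\zeta\ln T}.
$$
Form $q=\lfloor N^{1-\theta}\rfloor$ disjoint groups of $n=\lfloor N/q\rfloor$ bins. Any remaining bin has state $0$. For large $T$,
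$$
n\ge T^{\theta-2\zeta},\qquad qb^2\ge c\,(\ln T/h)^\theta. \tag{17}
$$
Consider a function $1+b\sum_iz_i\psi_{N+i}$ with $z_i\in\{-1,0,1\}$ and at most $q$ nonzero $z_i$. It is a density bounded by $3/2$. It belongs to $\mathcal C_\theta$, because $qb^2\le N^{-\theta}/4$, $qb^{2(1-\theta)}\le1$ and $R\ge2$.

For $0<\varepsilon\le r_0$ and $0<x\le1$, put
$$
\Delta=\frac{\ln T}{\ln(1/\varepsilon)},\qquad\alpha+1=(1+\zeta)\log_2\frac1\varepsilon,\qquad p=T^{-4\zeta},\qquad K(x)=\tfrac13\,2^{x\Delta/(1+\zeta)}.
$$
We take $r_0$ so small that $\alpha\ge2$, $\gamma\le\varepsilon/10$ and $\log_2(1/\varepsilon)\ge1/\zeta$ for all $\varepsilon\le r_0$. Then $2^\Delta\le T^\zeta$ and $pK(x)\le1/2$. Whenever $K(x)\ge1$, Lemma 5 applies with $K=K(x)$ and
$$
p'=T^{-x-4\zeta}/6. \tag{18}
$$

Let $K_1=K(\theta-10\zeta)$. Fix $\Delta_0\ge2/\zeta$ such that $\Delta\ge\Delta_0$ implies $K_1\ge1$. For such $\Delta$, call the process of Lemma 5(a) with $K=K_1$ the *background*, and write $p_1'$ for its value of $p'$. We have $\varepsilon\ge T^{-\zeta/2}$ and $e^{h/N}\le T^\zeta$. Hence, for large $T$,
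$$
\gamma+3\sqrt p\,e^{h/N}\le\frac\varepsilon{10}+3T^{-\zeta}\le\frac\varepsilon5,\qquad np_1'\ge\frac{T^{4\zeta}}6. \tag{19}
$$

**Proof of Theorem 2.** The states of the bins will be independent. A *signal* bin has $Z^i\equiv1$. The other bins in the groups carry a centered process specified below. Let $P_1$ and $P_0$ be the corresponding laws of the signed points of one bin in the window.

Choose the signal bins at random. Independently for each group, there is no signal with probability $1/2$, and otherwise there is one signal at a uniform position. Fix a bin $i$ and the configuration of the other groups. The configurations "no signal in the group of $i$" and "signal at $i$" have prior weights $1/2$ and $1/(2n)$. Their laws differ only in bin $i$. The coefficient of $\psi_{N+i}$ is $0$ in the first and $b$ in the second.

Since $y^2+(y-b)^2\ge b^2/2$ for all $y$, the Bayes risk for this coefficient is at least $b^2/(4n)$ times the total mass of the measure $\min(nP_0,P_1)$. If this mass is at least $1/2$, summing over the $qn$ bins shows that the Bayes risk is at least
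$$
qb^2/8\ge c\,(\ln T/h)^\theta. \tag{20}
$$

For the first assertion, take $h=T+1$ and give state $0$ to all bins without a signal. Then $\rho(t)=0$ for $t\ge1$. With probability at least $1/2$, a bin has at most $2\zeta\ln T$ points in the window. On this event $dP_1/dP_0\le(3/2)^{2\zeta\ln T}\le T^\zeta\le n$. So (20) applies and gives $c(\ln T/T)^\theta$.

For (5), let $\varepsilon=r(4T)$, which is at most $r_0$ for large $T$. If $\varepsilon=0$, the first assertion suffices. Otherwise $\Delta\le D(4T)\le\Delta+1$, so it also suffices when $\Delta<\Delta_0$.

When $\Delta\ge\Delta_0$, take $h=(T+1)/K_1$ and let the bins without a signal carry the background. By Lemma 1, (16) and (19), $\rho(t)\le\varepsilon\le r(t)$ for $1\le t\le4T$. Also $\rho(t)=0$ for $t\ge4T$, since the background is $3(T+1)$-dependent. These processes are therefore ergodic and satisfy (R).

By Lemma 5(a) and (19), $nP_0\ge np_1'P_1\ge P_1$. Thus (20) applies. Since $K_1\ge\frac132^{(\theta-11\zeta)\Delta}$, it gives (5). $\square$

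**Proof of Corollary 1.** Theorem 1, with $A=\theta$ and $\kappa=1$, and the first assertion of Theorem 2 give sufficiency in (i) and (ii).

For necessity, apply (5) with $\eta=\theta/2$ to the smaller profile $\min(r,r_0/2)$. If the rate in (i) holds, the function $D$ of this profile is bounded, so $r$ decays polynomially. If $r_\infty>0$, that function is at least $c\ln T$, which excludes the rate in (ii).

In (iii), $D^*(T)=D(T)+O(1)$ and $D(4T)\ge D(T)$ for large $T$. Both theorems apply with arbitrarily small $\eta$, and this gives (6). $\square$

**Proof of Theorem 3.** As in the constrained risk method of [21], we compare the density $1$ with alternatives in $\mathcal C_\theta$. We build a process with density $1$ that imitates the alternatives on the whole window with probability larger than $T^{-(A-\theta)}$.

Require also $\zeta<(A-\theta)/6$. Take $\varepsilon=r(T)$, so that $\Delta=D(T)\to\infty$. Put
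$$
K_2=K(A-\theta-6\zeta),\qquad\tau=\frac{2(T+1)}{K_2},\qquad h=\frac{\tau\ln T}{K_1}.
$$
For large $T$ we have $\tau\le T$. We also have $h\ge T^{1-\zeta}$, because $K_1K_2\le2^\Delta$.

For $t\ge T$, the monotonicity of $D$ gives $r(t)\ge t^{-1/\Delta}\ge\varepsilon T/t\ge\varepsilon e^{1-t/T}$. For $t\le T$ we have $r(t)\ge\varepsilon$. In view of (16), condition (R) and ergodicity therefore follow from
$$
\rho_\Xi(t)\le\varepsilon e^{-t/T}\qquad(t\ge0). \tag{21}
$$

*Step 1: the alternatives.* A *label* $\ell\in(\{1,\dots,n\}\times\{-1,1\})^q$ selects one bin and one sign in each group. Let $\dots<t_0\le0<t_1<\dots$ be a Poisson process of rate $1/\tau$, and call the intervals between its points *epochs*. On an epoch with label $\ell$, each selected bin has constant state equal to its sign. The other bins of the groups carry independent copies of the background, drawn afresh for each epoch.

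Let $P_\ell$ be the law obtained when all epochs have label $\ell$. Its density $f_\ell$ belongs to $\mathcal C_\theta$, and $\|f_\ell-1\|^2=qb^2$. By (19) and Lemmas 1 and 6, it satisfies (21).

*Step 2: a process with density $1$.* Take an independent sequence $(G_j)$ from Lemma 5(b) with $K=K_2$. At time $t_j$, keep the label if $G_j=1$, and draw a new uniform label if $G_j=0$. The resulting process is stationary. Its density is $1$ by symmetry of the signs. We claim that $\rho_\Xi(0)\le\varepsilon$.

Let $\mathcal A_-=\sigma(t_j,G_j:j\le0)$, $\mathcal A_+=\sigma(t_j,G_j:j\ge1)$ and $\mathcal A=\mathcal A_-\vee\mathcal A_+$. By Lemma 1, $\rho(\mathcal A_-,\mathcal A_+)\le\varepsilon/10$. Given $\mathcal A$, the law of the past of $\Xi$ depends only on $\mathcal A_-$, and the law of its future depends only on $\mathcal A_+$. Define
$$
E_-=\{G_0=1\}\cup\{t_0<-\tau\ln T\},\qquad E_+=\{G_1=1\}.
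$$
Each of these events has probability at most $2T^{-4\zeta}$.

*Step 3: the conditional correlation outside $E_-\cup E_+$.* In this step we condition on such a value of $\mathcal A$. The label $\ell$ of the epoch containing $0$, the family of earlier labels and the family of later labels are then independent.

We first show that the past says little about $\ell$. In one group, let $\mathcal S$ be the set of pairs $(i,z)$, $z=\pm1$, such that $Z^i\equiv z$ on $(t_0,0]$. The background is identically $z$ on this interval with a probability $p''$ that does not depend on $z$. Since $|t_0|\le K_1h$, we have $p''\ge p_1'$.

Given that the pair $(i,z)$ is selected, the states of the group on $(t_0,0]$ are distributed as independent backgrounds conditioned on $(i,z)\in\mathcal S$. By Bayes' formula, the selected pair is therefore uniform on $\mathcal S$ given these states. The variable $|\mathcal S|-1$ is binomial with parameters $n-1$ and $2p''$. Given its size, $\mathcal S$ consists of bins sampled without replacement, with independent fair signs.

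Let $\varphi$ be a centered function of the selected pair. Its values at two distinct sampled pairs have nonpositive covariance. Hence
$$
\mathbb E\Big(\frac1{|\mathcal S|}\sum_{\mathcal S}\varphi\Big)^2\le\operatorname{Var}(\varphi)\,\mathbb E\frac1{|\mathcal S|}\le\frac{\operatorname{Var}(\varphi)}{2np''}\le3T^{-4\zeta}\operatorname{Var}(\varphi),
$$
by (19). The groups are independent. The past of $\Xi$ is a function of their states on $(t_0,0]$ and of further variables that are independent of these states and of $\ell$. By Lemma 1, the maximal correlation between $\ell$ and the past is at most $\sqrt3\,T^{-2\zeta}\le\varepsilon/10$.

Now let $\xi$ and $\xi'$ be functions of the past and of the future, with unit variances. Given all labels, their correlation is at most $\varepsilon/5$, by (19) and Lemma 1. The covariance of their conditional means given all labels equals $\operatorname{Cov}(\mathbb E[\xi\mid\ell],\mathbb E[\xi'\mid\ell])$, which is at most $\varepsilon/10$. So the conditional maximal correlation given $\mathcal A$ is at most $3\varepsilon/10$ outside $E_-\cup E_+$.

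*Step 4: the unconditional correlation.* Let $\xi$ and $\xi'$ now have unit unconditional variances. Let $U$ and $V$ be their conditional standard deviations given $\mathcal A$. These are measurable with respect to $\mathcal A_-$ and $\mathcal A_+$, respectively, and have $L^2$ norms at most $1$. The same measurability holds for the conditional means. Therefore
$$
\operatorname{Cov}(\xi,\xi')\le\frac\varepsilon{10}+\frac{3\varepsilon}{10}+\mathbb E[\mathbf 1_{E_-}UV]+\mathbb E[\mathbf 1_{E_+}UV].
$$
Moreover,
$$
\mathbb E[\mathbf 1_{E_-}UV]\le\mathbb E[\mathbf 1_{E_-}U]\,\mathbb EV+\rho(\mathcal A_-,\mathcal A_+)\le\sqrt2\,T^{-2\zeta}+\frac\varepsilon{10},
$$
and likewise for $E_+$. This proves the claim for large $T$.

Finally, restart this process at rate $1/T$ and call its law $P_*$. By Lemma 6 it satisfies (21). Its density is still $1$.

*Step 5: comparison of risks.* Let $E$ be the event that at most $K_2$ of the $t_j$ fall in the window. By Markov's inequality, $\mathbb P(E)\ge1/2$. Under $P_*$, the final restart does not occur in the window with probability at least $e^{-2}$. Given this and the times $t_j$, on $E$, the $G_j$ attached to the window all equal $1$ with probability at least the value (18) for $x=A-\theta-6\zeta$. The window then carries a single uniform label. Hence, as laws of the observations in the window,
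$$
P_*\ge\pi_T\,(2n)^{-q}\sum_\ell P_\ell(\,\cdot\cap E),\qquad\pi_T=\tfrac1{45}T^{-(A-\theta)+2\zeta}.
$$
Since $\|\widetilde f_T-1\|^2+\|\widetilde f_T-f_\ell\|^2\ge qb^2/2$, we obtain from (17) that
$$
\pi_T^{-1}\,\mathbb E_*\|\widetilde f_T-1\|^2+\mathcal R_T(\widetilde f_T;\theta,r)\ge\frac{qb^2}4\ge c\Big(\frac{K_1K_2}T\Big)^\theta.
$$
By hypothesis, the first term is $o(T^{-\theta})$. Also $K_1K_2\ge\frac192^{(A-17\zeta)\Delta}$, and $2^{\zeta\Delta}\ge\ln T$ for large $T$. This gives (7). $\square$

**Proof of Lemma 5.** Take a Poisson process of intervals on $\mathbb R$, with independent fair signs. Its intensity is Lebesgue measure for the left endpoint times $w(x)\,dx$ for the length, where
$$
w(x)=ph^{-2}(x/h)^{-\alpha-1}\,\mathbf 1\{h\le x\le M\},\qquad M=3Kh.
$$
Let $Z_t$ be the sign of the sum of the signs of the intervals containing $t$, with $\operatorname{sign}0=0$. For (b), take $h=1$ and let $G_j=1$ if $[j-1,j]$ lies in a single interval. Stationarity, symmetry and finite dependence are clear. The mean number of intervals containing a given point is $\int xw(x)\,dx\le p$, so $\mathbb P(G_0=1)\le p$.

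*Long runs.* The mean number of intervals meeting $[0,Kh]$ is at most $p(1+K)\le1$. The mean number covering it is at least
$$
\int_{2Kh}^{3Kh}(x-Kh)w(x)\,dx\ge p(3K)^{-\alpha-1}.
$$
Since $2e<6$, with probability at least $p'$ exactly one interval meets $[0,Kh]$, and this interval is positive and covers $[0,Kh]$. This gives both lower bounds on the probability of a run.

*The intervals containing $0$.* Write these intervals as $[-a,a']$, with sign $z$. The triples $(a,a',z)$ form a Poisson process $\omega$ with intensity $\mu=\frac12w(a+a')\,da\,da'$ for each $z$. Let $o_-$ be the configuration of the pairs $(a,z)$ with $a\ge h$. Let $o_+$ be the configuration of the pairs $(a',z)$ with $a'\ge h$. We claim that
$$
\rho(\sigma(o_-),\sigma(o_+))\le\gamma. \tag{22}
$$
We may assume that $\gamma<1$. With $c_0=ph^{\alpha-1}$, put
$$
\overline w(a)=\int_a^\infty w=\frac{c_0}\alpha\big(a^{-\alpha}-M^{-\alpha}\big)\qquad(h\le a\le M).
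$$
Let $\varphi,\chi\ge0$ be functions on $[h,M]$ with $\int\varphi^2\overline w=\int\chi^2\overline w=1$. We bound $\iint\varphi(a)\chi(a')w(a+a')\,da\,da'$ on three regions.

If $a\le4M/5$, then $\overline w(a)\ge c_0a^{-\alpha}/(3\alpha)$. So on the region $a,a'\le4M/5$,
$$
\frac{w(a+a')}{\sqrt{\overline w(a)\overline w(a')}}\le\frac{3\alpha(aa')^{\alpha/2}}{(a+a')^{\alpha+1}}\le\frac{3\alpha2^{-\alpha}}{a+a'}.
$$
By Hilbert's inequality [22], the kernel $1/(a+a')$ has operator norm $\pi$ on $L^2(0,\infty)$. This region thus contributes at most $3\pi\alpha2^{-\alpha}$.

If $a>4M/5$, only $h\le a'<M/5$ contributes. For such $a'$,
$$
\frac{\int_{4M/5}^\infty w(a+a')\,da}{\overline w(a')}\le\frac{\overline w(4M/5)}{\overline w(M/5)}=\frac{(5/4)^\alpha-1}{5^\alpha-1}\le4^{-\alpha}.
$$
By the Cauchy–Schwarz inequality, this region contributes at most $2^{-\alpha}$. So does the region $a'>4M/5$. The total is at most $(3\pi\alpha+2)2^{-\alpha}\le\gamma$.

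Let $H_-\subset L^2(\mu)$ consist of the functions of $(a,z)$ that vanish for $a<h$. Define $H_+$ in the same way with $a'$. Applying the bound to each sign shows that the product of the orthogonal projections onto $H_-$ and $H_+$ has norm at most $\gamma$.

If $F$ and $F'$ are functions of $o_-$ and $o_+$, then $T_nF\in H_-^{\otimes n}$ and $T_nF'\in H_+^{\otimes n}$. Therefore $|\langle T_nF,T_nF'\rangle|\le\gamma^n\|T_nF\|\,\|T_nF'\|$. Lemma 2 and the Cauchy–Schwarz inequality give (22).

*Part (b).* The sequence $(G_j)_{j\le0}$ is a function of $o_-$ and of the intervals contained in $(-\infty,0)$. Similarly, $(G_j)_{j\ge1}$ is a function of $o_+$ and of the intervals contained in $(0,\infty)$. Lemma 1 and (22) give the bound.

*Part (a).* Let $\xi$ and $\xi'$ be centered functions of the past and of the future of the signed points, with unit variances. They are independent given $\omega$. Let $y$ be the configuration of the pairs $(a,z)$ with $a<h$. It is independent of $o_-$, and $\mathbb E[\xi\mid\omega]$ is a function $F(o_-,y)$.

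Fix $o_-$ and the intervals that do not contain $0$. Replacing the empty configuration by $y$ changes the past of $Z$ only on $(-h,0]$. Under rule (14), the likelihood ratio of one sign between any two states has second moment at most $9/4+1/12=7/3$. The number of points in $(-h,0]$ is Poisson with mean $\lambda h$. So the full likelihood ratio has second moment at most $e^{4\lambda h/3}\le e^{2\lambda h}$. By the Cauchy–Schwarz inequality,
$$
|F(o_-,y)-F(o_-,\emptyset)|^2\le e^{2\lambda h}\,\mathbb E[\xi^2\mid o_-,\,y=\emptyset]\,\mathbf 1\{y\ne\emptyset\}.
$$
Conditional expectation is the best approximation in $L^2$, so
$$
\big\|\mathbb E[\xi\mid\omega]-\mathbb E[\xi\mid o_-]\big\|_2^2\le e^{2\lambda h}\,\frac{\mathbb P(y\ne\emptyset)}{\mathbb P(y=\emptyset)}\le e^{2\lambda h}(e^p-1)\le2pe^{2\lambda h}.
$$
The same holds for $\xi'$ and $o_+$. With (22), we obtain $|\mathbb E\xi\xi'|\le\gamma+2\sqrt{2p}\,e^{\lambda h}$, which proves (a). $\square$

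**Proof of Lemma 6.** Stationarity is clear. Let $E$ be the event that there is no cut in $(0,t]$, which has probability $e^{-t/\tau}$. Conditioning on $E$ or on its complement changes neither the law of $\Xi'$ on $(-\infty,0]$ nor its law on $(t,\infty)$. Given the complement, the two restrictions are independent. Given $E$, they share only one copy of $\Xi$, so their maximal correlation is at most $\rho_\Xi(0)$ by Lemma 1. Averaging the two conditional covariances proves the bound. $\square$

### 7.3. Regression

**Proof of Theorem 4.** The variable $Y_0\psi_j(X_0)/f(X_0)$ has mean $\langle m,\psi_j\rangle$. Its second moment is at most $C_Y\int\psi_j^2/f\,d\nu\le C_Y/c_f$. Lemma 4 thus applies with $B=C_Y/c_f$, and the proofs of the upper bounds are unchanged.

For the lower bounds, take any process $X$ used in Section 7.2 and write its density as $1+m$. The function $m$ changes sign under reflection in the midpoint of each of the $N$ bins. Let $Y_t$ be the sign of $W'_t-W'_{t-1}$, for an independent Brownian motion $W'$, with ties counted as $1$. Put $X_t'=X_t$ if $Y_t=1$. Otherwise let $X_t'$ be the reflection of $X_t$ in its bin.

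The pair $(X'_0,Y_0)$ has density $(1+ym(x))/2$ on $[0,1]\times\{-1,1\}$. Its design is therefore uniform and its regression function is $m\in\mathcal C_\theta$. By Lemma 1, the pair obeys the same bounds on $\rho(t)$, $t\ge1$, as $X$.

For fixed $N$, this transformation does not depend on $m$. An estimator $\widetilde m$ thus yields the randomized density estimator $1+\widetilde m$, with the same loss. The proofs of Theorems 2 and 3 and of Corollary 1 apply to it. $\square$
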